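\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[mathscr]{euscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ber}[1]{\mathfrak{b}(#1)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eF}{\mathscr{F}}
\newcommand{\eG}{\mathscr{G}}
\newcommand{\eH}{\mathscr{H}}
\newcommand{\eL}{\mathscr{L}}
\newcommand{\eM}{\mathscr{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
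\newtheorem{remark}{Remark}

\begin{document}

\title{A Chain Rule for Bernoulli Processes with an Arbitrary Reproducing Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, for a class of Lipschitz functions lying in a ball of a reproducing kernel Hilbert space, the contraction bound and the trace bound on Rademacher complexity add up under composition. No regularity of the kernel is needed, no logarithm appears, and the constant in front of the trace bound can be taken arbitrarily close to one. As a consequence, we find the optimal rate in the planar case of the chain rule of Chu and Raginsky, and a form of the Ajtai--Koml\'os--Tusn\'ady matching bound that holds uniformly over a class of maps. The proof rests on a martingale decomposition of the sign vector that is adapted to a generic chaining.
\end{abstract}

\section{Introduction}

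Many learning methods apply a kernel machine to features that are themselves learned from the data. Their generalization error is governed by the Rademacher complexity of a composite class, that is, by the expected supremum of a Bernoulli process with two indices. When either index is frozen, a simple and sharp bound is available, and one would like to combine the two.

Let $(\eps_i)$ and $(\eps_{ji})$ be independent symmetric signs. We write $t=(t_1,\ldots,t_n)$ for a matrix with columns $t_i\in\R^k$, and $f(t):=(f(t_i))_{i\le n}$. For $T\subset\R^{k\times n}$ and a class $\eF$ of real functions, let $\eF(T):=\{f(t):f\in\eF,\ t\in T\}$ and
\[
\ber{T}:=\E\sup_{t\in T}\sum_{i=1}^n\sum_{j=1}^k\eps_{ji}t_{ji},
\qquad
\ber{\eF(T)}:=\E\sup_{f\in\eF,\,t\in T}\sum_{i=1}^n\eps_if(t_i).
\]
For a single $L$-Lipschitz function $f$, Maurer's contraction inequality \cite{Mau16} states that
\begin{equation}\label{eq:contraction}
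\ber{f(T)}\le\sqrt2\,L\,\ber{T}.
\end{equation}
For a single point $t$, if $\eF$ lies in the centered ball of radius $\varrho$ of the reproducing kernel Hilbert space (RKHS) $\eH_K$ of a kernel $K$, we have the trace bound \cite{BM}
\begin{equation}\label{eq:trace}
\ber{\eF(t)}\le\varrho\Big(\sum_{i=1}^nK(t_i,t_i)\Big)^{1/2}.
\end{equation}
Neither inequality requires any regularity of $K$. We ask whether their sum controls the supremum over $f$ and $t$ together, and we show that it does.

Some notation is needed. The Euclidean norm of a vector and the Frobenius norm of a matrix are both denoted by $\norm{\cdot}_2$, and the operator norm by $\norm{\cdot}_\op$. We let $\norm{t}_{p,q}$ be the $\ell^q$ norm of $(\norm{t_i}_p)_{i\le n}$ and put $\norm{T}_{p,q}:=\sup_{t\in T}\norm{t}_{p,q}$. Lipschitz constants $\norm{f}_\Lip$ refer to the Euclidean distance, and $\norm{\cdot}_K$ is the norm of $\eH_K$. The symbols $\lesssim$ and $\asymp$ hide universal constants. The letter $C$ stands for a constant that depends only on its subscripts, if any.

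\begin{theorem}\label{thm:kernel}
Let $K$ be any positive semidefinite kernel on a set $\sX\subset\R^k$, and let $\eF\subset\eH_K$ be such that $\norm{f}_K\le\varrho$ and $\norm{f}_\Lip\le L$ for all $f\in\eF$. Then, for every bounded $T\subset\sX^n$ and every $\eta\in(0,1]$,
\begin{equation}\label{eq:main}
\ber{\eF(T)}\le(1+\eta)\,\varrho\,\sup_{t\in T}\Big(\sum_{i=1}^nK(t_i,t_i)\Big)^{1/2}+C_\eta\,L\,\ber{T}.
\end{equation}
\end{theorem}

The closest earlier results are the chain rule of Maurer \cite{Mau14} for Gaussian processes and its Bernoulli counterpart, due to Chu and Raginsky \cite[Theorem 1]{CR}. The latter involves the quantity
\[
\mathfrak{r}(\eF,S):=\sup_{s,t\in S}\frac{\E\sup_{f\in\eF}\sum_i\eps_i(f(s_i)-f(t_i))}{\norm{s-t}_2}
\]
for an auxiliary set $S$, and the former involves its Gaussian analogue. For kernel classes, both papers control this quantity through the Lipschitz constant of the feature map $x\mapsto K_x:=K(x,\cdot)$. This amounts to assuming that the \emph{entire} ball of radius $\varrho$ consists of $L$-Lipschitz functions. Theorem~\ref{thm:kernel} assumes it only of the functions that are used, and then $\mathfrak{r}(\eF,S)$ may be as large as $L\sqrt n$.

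The same distinction arises for the inequality of Krahmer, Mendelson and Rauhut \cite{KMR} on suprema of chaos processes. There, chaining is done in the operator norm, which is a supremum over a full Euclidean ball. Proposition~\ref{prop:chaos} below extends their upper bound to an arbitrary subset of the ball, with the distance computed over that subset only.

The weaker hypothesis lets us apply Theorem~\ref{thm:kernel} to classes that do not come with a kernel. For $1$-Lipschitz functions bounded by $R$ on a ball of radius $R$ in $\R^k$, Chu and Raginsky \cite[Theorem 2]{CR} used entropy numbers to get a bound $C\ber{T}+C_kRr_{n,k}$, where $r_{n,k}$ is $\sqrt n$, $\sqrt n\log n$ or $n^{1-1/k}$ according as $k=1$, $k=2$ or $k>2$. The rates for $k\ne2$ are already attained by one-point sets $T$. For $k=2$, one-point sets give only $\sqrt{n\log n}$, the rate of the Ajtai--Koml\'os--Tusn\'ady (AKT) theorem \cite{AKT}, which entropy numbers are known to miss \cite[Chapter 4]{Tal}. Our second result closes this gap, and it replaces boundedness by a moment condition.

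\begin{theorem}\label{thm:plane}
Let $\eL$ be the class of all $1$-Lipschitz functions $f:\R^2\to\R$ with $f(0)=0$. For every bounded $T\subset\R^{2\times n}$ and every $p>2$,
\[
\ber{\eL(T)}\le C\,\ber{T}+C_p\,R\sqrt{n\log(en)},\qquad\text{where }R:=n^{-1/p}\norm{T}_{2,p}.
\]
Both terms are of the correct order: for $n\ge2$ and $0\le\beta\le n$,
\begin{equation}\label{eq:sharp}
\sup\big\{\ber{\eL(T)}:\norm{T}_{2,\infty}\le1,\ \ber{T}\le\beta\big\}\asymp\beta+\sqrt{n\log n}.
\end{equation}
\end{theorem}

\begin{remark}
The factor $1+\eta$ in \eqref{eq:main} cannot be replaced by a number less than one. Indeed, $\ber{\{t\}}=0$, and \eqref{eq:trace} is an equality for the full ball when the Gram matrix of $t$ is diagonal. Our proof gives $C_\eta\le(2/\eta)^{C/\eta}$. We do not know whether \eqref{eq:main} holds with $\eta=0$ and a universal constant.
\end{remark}

Section~\ref{sec:prelim} collects the facts on chaining and on measures on the cube that we need. The two theorems are proved in Section~\ref{sec:proofs} and applied in Section~\ref{sec:examples}. Appendix~\ref{app:aux} contains the proofs of two lemmas.

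\section{Preliminaries}\label{sec:prelim}

The vector $\eps=(\eps_1,\ldots,\eps_n)$ takes values in the finite set $Q:=\{-1,1\}^n$. Hence the Rademacher complexity of a set is the supremum of those of its finite subsets, and no question of measurability arises.

\begin{definition}
An \emph{admissible sequence} of a pseudometric space $(S,d)$ is a sequence $(\cA_m)_{m\ge0}$ of successively finer partitions of $S$ with $\cA_0=\{S\}$ and $|\cA_m|\le2^{2^m}$. Write $A_m(s)$ for the cell of $\cA_m$ containing $s$, and $\Delta$ for the diameter. Then
\[
\gamma_2(S,d):=\inf_{(\cA_m)}\ \sup_{s\in S}\sum_{m\ge0}2^{m/2}\Delta(A_m(s)).
\]
\end{definition}

The next statement combines \cite[Theorem 1.1]{BL} with Talagrand's majorizing measure theorem \cite{Tal}.

\begin{theorem}[Bednorz--Lata\l{}a]\label{thm:BL}
For every bounded $T\subset\R^{k\times n}$ there are $T_1,T_2\subset\R^{k\times n}$ with $T\subset T_1+T_2$,
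\[
\norm{T_1}_{1,1}\lesssim\ber{T}\qquad\text{and}\qquad\gamma_2(T_2,\norm{\cdot}_2)\lesssim\ber{T}.
\]
\end{theorem}

For a probability measure $\nu$ on $Q$, let $\bar\nu$ be its mean, $\Cov(\nu)$ its covariance matrix, and $D(\nu):=\sum_x\nu(x)\log(2^n\nu(x))$ its relative entropy with respect to the uniform measure. The Gibbs variational inequality gives $\ip{y,\bar\nu}\le D(\nu)+\log\E e^{\ip{y,\eps}}\le D(\nu)+\frac12\norm{y}_2^2$ for all $y$. Taking $y=\bar\nu$, we get
\begin{equation}\label{eq:mean}
\norm{\bar\nu}_2^2\le2D(\nu).
\end{equation}
We will split measures into pieces with small covariance, at a controlled cost in entropy.

\begin{lemma}\label{lem:split}
Let $W\succeq0$ be an $n\times n$ matrix, and put $\Phi_W(\nu):=\frac12\ip{\bar\nu,W\bar\nu}-D(\nu)$. Every probability measure $\nu$ on $Q$ is a finite mixture $\sum_\alpha p_\alpha\nu_\alpha$, with $p_\alpha>0$, such that
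\[
\sum_\alpha p_\alpha\Phi_W(\nu_\alpha)\ge\Phi_W(\nu)
\qquad\text{and}\qquad
\norm{W^{1/2}\Cov(\nu_\alpha)^{1/2}}_\op\le1\quad\text{for every }\alpha.
\]
\end{lemma}

This lemma is a relative of the entropy-efficient decompositions of Austin \cite{Aus} and Eldan \cite{Eld}. It matters here that the covariance bound holds for every piece, and not only on average. The proof, given in the appendix, is in essence the stability computation for clusters in deterministic annealing \cite{RGF}. We will combine the lemma with the implication
\begin{equation}\label{eq:mono}
0\preceq A\preceq A',\quad 0\preceq B\preceq B'
\quad\Longrightarrow\quad
\norm{A^{1/2}B^{1/2}}_\op\le\norm{A'^{1/2}B'^{1/2}}_\op,
\end{equation}
which follows from $\norm{A^{1/2}B^{1/2}}_\op^2=\norm{B^{1/2}AB^{1/2}}_\op=\norm{A^{1/2}BA^{1/2}}_\op$.

Finally, for probability measures on $\R^2$ with finite first moments, the Kantorovich distance is $\mathsf{W}_1(\mu,\mu')=\sup_{f\in\eL}(\mu f-\mu'f)$, where $\mu f:=\int f\,d\mu$. We write $\mu_n$ for the empirical measure of $n$ independent samples from $\mu$.

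\begin{theorem}[Ajtai--Koml\'os--Tusn\'ady \cite{AKT}; see also \cite{BoL}]\label{thm:AKT}
If $\mu$ is uniform on $[0,1]^2$ and $n\ge2$, then $\E\mathsf{W}_1(\mu_n,\mu)\asymp\sqrt{(\log n)/n}$.
\end{theorem}

\section{Proofs of Main Results}\label{sec:proofs}

The proofs in \cite{Mau14,CR} apply chaining to the process $t\mapsto\sup_f\sum_i\eps_if(t_i)$, or to $\eF$ and $T$ jointly with the uniform norm on $\eF$. Our hypotheses give no adequate control of either. Instead, we follow the point $t$ at which the supremum is attained, as is done in information-theoretic treatments of chaining \cite{AAV,LZ}. We reveal its position in stages, which splits $\eps$ into martingale differences. Each difference is paired with the current prediction of the features $K_{t_i}$. The prediction errors are controlled by the Lipschitz condition, and what remains is a martingale in $\eH_K$.

The difficulty is that the conditional covariances of the differences may pile up in directions correlated with $t$. We prevent this by revealing some extra information at every stage. The outcome is the following proposition, which involves no function class.

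\begin{proposition}\label{prop:mart}
Let $\eta\in(0,1]$. Let $s=s(\eps)$ be a function of $\eps$ with values in a pseudometric space $(S,d)$, and let $G=G(\eps)$ be a function of $\eps$ with values in the positive semidefinite $n\times n$ matrices. Then $\eps$ can be realized on a finite probability space with a filtration $\cC_0\subset\cdots\subset\cC_J$, where $\cC_0$ is trivial and $\eps$ is $\cC_J$-measurable, so that the following holds. For $0\le\ell<J$, put
\[
Y_\ell:=\E[\eps\mid\cC_{\ell+1}]-\E[\eps\mid\cC_\ell],\qquad
\Theta_\ell:=\E[Y_\ell Y_\ell^{\top}\mid\cC_\ell],
\]
and let $\delta_\ell$ be the $\cC_\ell$-measurable variable that equals, on each atom of $\cC_\ell$, the diameter of the set of values of $s$ on that atom. Then
\begin{align}
\E\sum_\ell\delta_\ell\norm{Y_\ell}_2&\le C_\eta\,\gamma_2(S,d),\label{eq:Pa}\\
\E\sum_\ell\tr(\Theta_\ell G)&\le(1+\eta)\,\E\tr G,\label{eq:Pb}\\
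\sum_\ell\sqrt{(\Theta_\ell)_{ii}}&\le6\qquad\text{for every }i\le n.\label{eq:Pc}
\end{align}
\end{proposition}

\begin{proof}
Let $r:=\lceil8/\eta\rceil\ge8$, let $q$ be the least integer with $2^{q/2}\ge12r^4$, and choose $N\ge1$ with $2^{qN}\ge n$. We may assume that $\gamma:=2\gamma_2(S,d)$ is finite. Take an admissible sequence for which the supremum in the definition of $\gamma_2$ is at most $\gamma$, and put $\Delta_m:=\Delta(A_{qm}(s))$. These functions of $\eps$ are nonincreasing in $m$, and
\begin{equation}\label{eq:gamma}
\sum_{m\ge0}2^{qm/2}\Delta_m\le\gamma.
\end{equation}
Define labels $V_m:=A_{qm}(s)$ for $1\le m<N$, and $V_N:=\eps$. Each $V_m$ is a function on $Q$ with at most $2^{2^{qm}}$ values.

\medskip\noindent\emph{Step 1: a tree of measures.}
We build a finite tree of depth $N$, one generation at a time. Each node carries a probability measure on $Q$ that is a mixture of the measures of its children. Descending from the root according to the mixture weights gives a measure-valued martingale $(\nu_m)_{m\le N}$. Let $\cB_m$ be the $\sigma$-field generated by the first $m$ steps, and let $\E_m:=\E[\,\cdot\mid\cB_m]$. Put
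\[
X_m:=\bar\nu_m,\qquad\Sigma_m:=\Cov(\nu_m),\qquad D_m:=D(\nu_m),\qquad
\Gamma_{j,m}:=\E_j\big[(X_m-X_j)(X_m-X_j)^\top\big]\quad(j<m).
\]
Define $M_0:=0$ and
\begin{equation}\label{eq:M}
M_{m+1}:=r^2\Big(M_m+\sum_{j=(m-r)_+}^{m-1}\big(\Gamma_{j,m}+\diag\Gamma_{j,m}\big)\Big),
\qquad W_m:=\Big(1-\frac1r\Big)I+M_m,
\end{equation}
where $\diag$ sets the off-diagonal entries to zero. The matrix $W_{m+1}$ is $\cB_m$-measurable, and it is defined as soon as generations $0,\ldots,m$ have been built.

The root carries the uniform measure. To obtain the children of a node of generation $m$, we first split its measure by conditioning on the value of $V_{m+1}$. We then split each piece by Lemma~\ref{lem:split} with $W=W_{m+1}$.

The measure $\nu_N$ is a point mass, and we take $\eps$ to be its location. Then $\nu_m$ is the conditional law of $\eps$ given $\cB_m$. In particular, $\eps$ is uniform, $X_m=\E_m\eps$, and $V_m$ and $\Delta_m$ are $\cB_m$-measurable. By construction, and because $\Sigma_0=I$,
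\begin{equation}\label{eq:cov}
\norm{W_m^{1/2}\Sigma_m^{1/2}}_\op\le1,\qquad0\le m\le N.
\end{equation}
The law of total covariance, \eqref{eq:mono}, \eqref{eq:cov} and \eqref{eq:mean} give
\begin{equation}\label{eq:Gamma}
\Gamma_{j,m}\preceq\Sigma_j\preceq\frac r{r-1}I,
\qquad\tr\Gamma_{j,m}\le\E_j\norm{X_m}_2^2\le2\E_jD_m.
\end{equation}

\medskip\noindent\emph{Step 2: almost orthogonality.}
Call $(j,m)$ a \emph{block} if $0\le j<m\le N$ and $m-j\le r$. Call a family of blocks $(j_a,m_a)$, $a=1,2,\ldots$, \emph{separated} if $m_a<j_{a+1}$ for all $a$. For such a family, write $\Gamma_a:=\Gamma_{j_a,m_a}$. We claim that, pointwise,
\begin{equation}\label{eq:sep}
\sum_a\Gamma_a\preceq\kappa I\quad\text{with }\kappa:=\frac{r+2}{r-1},
\qquad\text{and}\qquad\sum_a\sqrt{(\Gamma_a)_{ii}}\le3\quad\text{for all }i.
\end{equation}

Let $a<b$. Since $j_b-m_a\ge b-a\ge1$, the recursion \eqref{eq:M} shows that
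\begin{equation}\label{eq:dom}
r^{2(b-a)}(\Gamma_a+\diag\Gamma_a)\preceq W_{j_b}.
\end{equation}
We also have $\Gamma_b\preceq\Sigma_{j_b}$. So \eqref{eq:mono} and \eqref{eq:cov} give $\norm{\Gamma_a^{1/2}\Gamma_b^{1/2}}_\op\le r^{-(b-a)}$. We now argue as in the Cotlar--Stein lemma. If $B$ is the block row matrix with blocks $\Gamma_a^{1/2}$, then by the Schur test
\[
\Big\lVert\sum_a\Gamma_a\Big\rVert_\op=\norm{BB^\top}_\op=\norm{B^\top B}_\op
\le\max_a\sum_b\norm{\Gamma_a^{1/2}\Gamma_b^{1/2}}_\op\le\frac r{r-1}+\frac2{r-1}=\kappa.
\]

For the second claim, put $x_a:=\sqrt{(\Gamma_a)_{ii}}$. Then $x_a\le1$, because $\eps_i$ is a sign. Since $x_a^2e_ie_i^\top\preceq\diag\Gamma_a$, the same use of \eqref{eq:dom} gives $x_ax_b\le r^{-|a-b|}$. Let $x_{a_0}$ be the largest of these numbers. Then $x_a\le\sqrt{x_ax_{a_0}}\le2^{-|a-a_0|}$, and summing proves \eqref{eq:sep}.

\medskip\noindent\emph{Step 3: the cost in entropy.}
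Conditioning on $V_{m+1}$ raises the average of $D$ by the entropy of $V_{m+1}$ under $\nu_m$, which is at most $2^{q(m+1)}$. It does not lower the average of the convex quadratic part of $\Phi_{W_{m+1}}$. The second splitting does not lower the average of $\Phi_{W_{m+1}}$. Hence $\E_m\Phi_{W_{m+1}}(\nu_{m+1})\ge\Phi_{W_{m+1}}(\nu_m)-2^{q(m+1)}$, that is,
\[
\E_mD_{m+1}\le D_m+2^{q(m+1)}+\tfrac12\tr(W_{m+1}\Gamma_{m,m+1}).
\]
By \eqref{eq:Gamma}, the last term is at most $(1-\frac1r)\E_mD_{m+1}+\tr M_{m+1}$. Rearranging, and taking traces in \eqref{eq:M}, we obtain
\begin{equation}\label{eq:rec}
\E_mD_{m+1}\le r\big(D_m+2^{q(m+1)}+\tr M_{m+1}\big),\qquad
\tr M_{m+1}\le r^2\Big(\tr M_m+4\sum_{j=(m-r)_+}^{m-1}\E_jD_m\Big).
\end{equation}

Introduce the delayed weights $w_m:=2^{-qm/2}\Delta_{(m-r)_+}$ and the numbers $u_m:=\E[w_m(D_m+\tr M_m)]$. The weight $w_m$ is $\cB_j$-measurable for every $j\ge(m-r)_+$. So multiplying \eqref{eq:rec} by $w_m$ and taking expectations removes all the conditional expectations:
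\[
\E[w_m\tr M_{m+1}]\le4r^3u_m,\qquad
\E[w_mD_{m+1}]\le(r+4r^4)u_m+r2^{q(m+1)}\E w_m.
\]
Since $w_{m+1}\le2^{-q/2}w_m$ and $4r^3+r+4r^4\le6r^4$, the choice of $q$ yields
\[
u_{m+1}\le\tfrac12u_m+r2^{q/2}\cdot2^{qm/2}\,\E\Delta_{(m-r)_+}.
\]
We have $u_0=0$, and $\sum_m2^{qm/2}\Delta_{(m-r)_+}\le2\cdot2^{qr/2}\gamma$ by \eqref{eq:gamma}. Therefore
\begin{equation}\label{eq:sumu}
\sum_{m\le N}u_m\le4r2^{q(r+1)/2}\gamma.
\end{equation}
For a block $(j,m)$, \eqref{eq:Gamma} gives $\E_j\norm{X_m-X_j}_2\le\sqrt{2\E_jD_m}\le2^{qm/2}+2^{-qm/2}\E_jD_m$. The variable $\Delta_j$ is $\cB_j$-measurable and at most $\Delta_{(m-r)_+}$, so
\begin{equation}\label{eq:block}
\E\big[\Delta_j\norm{X_m-X_j}_2\big]\le2^{qr/2}\cdot2^{qj/2}\,\E\Delta_j+u_m.
\end{equation}

\medskip\noindent\emph{Step 4: choice of the filtration.}
The blocks $(m,m+1)$ form two separated families, according to the parity of $m$. Thus $\sum_m\Gamma_{m,m+1}\preceq2\kappa I$, and there is a residue $c$ modulo $r$ with
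\begin{equation}\label{eq:offset}
\E\sum_{m\equiv c}\tr(\Gamma_{m,m+1}G)\le\frac{2\kappa}r\,\E\tr G.
\end{equation}
Let $0=\tau_0<\cdots<\tau_J=N$ list $0$, $N$, and the integers between them that are congruent to $c$ or $c+1$. Put $\cC_\ell:=\cB_{\tau_\ell}$. Every pair $(\tau_\ell,\tau_{\ell+1})$ is a block, $\Theta_\ell=\Gamma_{\tau_\ell,\tau_{\ell+1}}$, and $\delta_\ell\le\Delta_{\tau_\ell}$. Summing \eqref{eq:block} over these blocks and using \eqref{eq:gamma} and \eqref{eq:sumu} proves \eqref{eq:Pa}.

The blocks with $\tau_\ell\equiv c$ have length one, and they alternate with the other blocks. Each of the two kinds therefore forms a separated family, and \eqref{eq:sep} gives \eqref{eq:Pc}. Finally, apply \eqref{eq:offset} to the first kind and \eqref{eq:sep} to the second. This bounds the left side of \eqref{eq:Pb} by $\kappa(1+2/r)\,\E\tr G$, and $\kappa(1+2/r)\le1+8/r\le1+\eta$.
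\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}

We may assume that $\eF$ and $T$ are finite. Extend each $f\in\eF$ to an $L$-Lipschitz function on $\R^k$. The reproducing property $f(x)=\ip{f,K_x}_K$ will be used only at points of $\sX$.

Let $t=t(\eps)\in T$ maximize $\max_{f\in\eF}\ip{\eps,f(t)}$. As in \cite{CR}, we split off an $\ell^1$ part by Theorem~\ref{thm:BL}: write $t=v+s$ with $v=v(\eps)\in T_1$ and $s=s(\eps)\in T_2$. Apply Proposition~\ref{prop:mart} to $s$, with $(S,d)=(T_2,\norm{\cdot}_2)$, and to the Gram matrix $G:=(K(t_i,t_j))_{i,j\le n}$. In this subsection, $\E_\ell$ stands for $\E[\,\cdot\mid\cC_\ell]$. Define random elements of $\eH_K$ by
\[
\phi_{\ell,i}:=\E_\ell K_{t_i},\qquad Z:=\sum_{\ell<J}\sum_{i=1}^nY_{\ell,i}\,\phi_{\ell,i}.
\]
The inner sums are martingale differences, so they are orthogonal. The quadratic form $(h_i)\mapsto\sum_{i,j}(\Theta_\ell)_{ij}\ip{h_i,h_j}_K$ on $\eH_K^n$ is convex, and its coefficients are $\cC_\ell$-measurable. By the conditional Jensen inequality and \eqref{eq:Pb},
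\begin{equation}\label{eq:Z}
\E\norm{Z}_K^2=\E\sum_\ell\sum_{i,j}(\Theta_\ell)_{ij}\ip{\phi_{\ell,i},\phi_{\ell,j}}_K
\le\E\sum_\ell\tr(\Theta_\ell G)\le(1+\eta)\,\E\tr G.
\end{equation}

Fix a nonrandom $f\in\eF$. We have $\eps=\sum_\ell Y_\ell$ and $\ip{f,Z}_K=\sum_\ell\ip{Y_\ell,\E_\ell f(t)}$. Hence
\begin{align*}
\ip{\eps,f(t)}
&=\ip{f,Z}_K+\ip{\eps,f(t)-f(s)}+\sum_\ell\ip{Y_\ell,f(s)-\E_\ell f(s)}+\sum_\ell\ip{Y_\ell,\E_\ell[f(s)-f(t)]}\\
&\le\varrho\norm{Z}_K+L\sum_i\norm{v_i}_2+L\sum_\ell\delta_\ell\norm{Y_\ell}_2+L\sum_{\ell,i}|Y_{\ell,i}|\,\E_\ell\norm{v_i}_2.
\end{align*}
For the third term we used that $\E_\ell f(s)$ is an average of vectors $f(s')$ with $\norm{s-s'}_2\le\delta_\ell$. The last line does not depend on $f$, so it bounds the maximum over $\eF$.

Since $\E_\ell|Y_{\ell,i}|\le\sqrt{(\Theta_\ell)_{ii}}$, property \eqref{eq:Pc} gives
\[
\E\sum_{\ell,i}|Y_{\ell,i}|\,\E_\ell\norm{v_i}_2
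=\E\sum_i\norm{v_i}_2\sum_\ell\E_\ell|Y_{\ell,i}|\le6\norm{T_1}_{1,1}.
\]
Taking expectations and using \eqref{eq:Pa} and \eqref{eq:Z}, we arrive at
\[
\ber{\eF(T)}\le\varrho\sqrt{(1+\eta)\,\E\tr G}+7L\norm{T_1}_{1,1}+C_\eta L\,\gamma_2(T_2,\norm{\cdot}_2).
\]
As $\tr G=\sum_iK(t_i,t_i)$ with $t\in T$, Theorem~\ref{thm:BL} now yields \eqref{eq:main}.\qed

\medskip
The argument also has a purely linear form.

\begin{proposition}\label{prop:chaos}
Let $\eM$ be a set of $n'\times n$ matrices, let $U$ be a subset of the Euclidean unit ball of $\R^{n'}$, and put $d_U(A,B):=\sup_{u\in U}\norm{(A-B)^\top u}_2$. For every $\eta\in(0,1]$,
\[
\E\sup_{A\in\eM,\,u\in U}\ip{u,A\eps}\le(1+\eta)\sup_{A\in\eM}\norm{A}_2+C_\eta\,\gamma_2(\eM,d_U).
\]
\end{proposition}

\begin{proof}
We may assume that $\eM$ is finite. Let $A=A(\eps)$ be a maximizer, and apply Proposition~\ref{prop:mart} with $s=A$, $d=d_U$ and $G=A^\top A$. Put $Z:=\sum_\ell(\E_\ell A)Y_\ell$. As in \eqref{eq:Z}, $\E\norm{Z}_2^2\le(1+\eta)\E\norm{A}_2^2$. For every $u\in U$,
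\[
\ip{u,A\eps}=\ip{u,Z}+\sum_\ell\ip{(A-\E_\ell A)^\top u,Y_\ell}\le\norm{Z}_2+\sum_\ell\delta_\ell\norm{Y_\ell}_2,
\]
and \eqref{eq:Pa} finishes the proof.
\end{proof}

When $U$ is the whole ball, $d_U$ is the operator norm distance, and we recover the bound $\E\sup_A\norm{A\eps}_2\lesssim\sup_A\norm{A}_2+\gamma_2(\eM,\norm{\cdot}_\op)$ of \cite[Theorem 3.5(a)]{KMR}. In that case \cite{KMR} also gives two-sided deviation estimates, which we do not extend.

\subsection{Proof of Theorem~\ref{thm:plane}}

The Lipschitz class in the plane sits inside a Sobolev ellipsoid. This observation underlies the proofs of the AKT upper bound in \cite{Tal,AST,BoL}, and the last two combine it with a smoothing at scale about $n^{-1/2}$. We use the same idea, in a form suited to unbounded sets. Let $f_\delta(x)$ be the average of $f$ over the disc of radius $\delta$ centered at $x$.

\begin{lemma}\label{lem:field}
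Let $0<\delta\le1$, $x\in\R^2$ and $\rho:=1+\norm{x}_2$. There is a bounded vector field $\psi_x:\R^2\to\R^2$, vanishing outside the centered disc of radius $2\rho$, such that
\[
\int\norm{\psi_x(y)}_2^2\,dy\lesssim\log(e\rho/\delta)
\qquad\text{and}\qquad
f_\delta(x)-f_\delta(0)=\int\ip{\nabla f(y),\psi_x(y)}\,dy
\]
for every Lipschitz function $f:\R^2\to\R$.
\end{lemma}

The class $\eL$ is invariant under the rescalings $f\mapsto\lambda^{-1}f(\lambda\,\cdot)$, so we may assume $R=1$. Let $\delta:=n^{-1/2}$, and for $f\in\eL$ put $\tilde f:=f_\delta-f_\delta(0)$. This function is $1$-Lipschitz and $|f-\tilde f|\le2\delta$ everywhere. With $\eF:=\{\tilde f:f\in\eL\}$, we thus have
\[
\ber{\eL(T)}\le\ber{\eF(T)}+2\sqrt n.
\]
Let $\alpha:=(2+p)/2$, so that $2<\alpha<p$. Put $\omega(y):=(1+\norm{y}_2)^{-\alpha}$ and
\[
K(x,x'):=\int\frac{\ip{\psi_x(y),\psi_{x'}(y)}}{\omega(y)}\,dy.
\]
This is the kernel of the feature map $x\mapsto\psi_x/\sqrt\omega\in L^2(\R^2;\R^2)$. By Lemma~\ref{lem:field}, $\tilde f(x)$ is the inner product of this feature with $\sqrt\omega\,\nabla f$. Hence $\tilde f\in\eH_K$ and $\norm{\tilde f}_K^2\le\int\omega\le C_p$. Moreover,
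\[
K(x,x)\lesssim(1+2\rho)^\alpha\log(e\rho\sqrt n)\le C_p\big(1+\norm{x}_2^p\big)\log(en),
\]
so $\sum_iK(t_i,t_i)\le C_p\,n\log(en)$ for all $t\in T$. Theorem~\ref{thm:kernel} with $\eta=1$ gives the first assertion.

The upper bound in \eqref{eq:sharp} follows by taking $p=3$. For the lower bound, first let $T$ consist of all matrices whose columns are $\pm(\beta/n,0)^\top$. Then $\ber{\eL(T)}\ge\ber{T}=\beta$. Next, let $\mu$ be uniform on $[0,\frac12]^2$, and let the columns of $t$ be independent samples from $\mu$. By symmetrization and Theorem~\ref{thm:AKT},
\[
\E\,\ber{\eL(t)}\ge\frac n2\,\E\mathsf{W}_1(\mu_n,\mu)\gtrsim\sqrt{n\log n}.
\]
So some one-point set $T$, for which $\ber{T}=0$, has $\ber{\eL(T)}\gtrsim\sqrt{n\log n}$.\qed

\section{Examples}\label{sec:examples}

We give one application of each theorem. The first concerns kernel machines on learned features. Fix points $z_1,\ldots,z_n$ of a set $\mathsf{Z}$. For a class $\eG$ of scalar or vector-valued maps on $\mathsf{Z}$, the empirical Rademacher complexity is $\hat{\mathscr{R}}_n(\eG):=n^{-1}\ber{\{(g(z_i))_{i\le n}:g\in\eG\}}$.

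\begin{proposition}\label{prop:learn}
Let $K$ be a positive semidefinite kernel on $\R^k$ with $K(x,x)\le1$ for all $x$, and let $\eF:=\{f\in\eH_K:\norm{f}_K\le\varrho,\ \norm{f}_\Lip\le L\}$, where $L>0$. For every class $\eG$ of maps from $\mathsf{Z}$ to $\R^k$ and every $\eta\in(0,1]$,
\[
\hat{\mathscr{R}}_n(\eF\circ\eG)\le(1+\eta)\frac\varrho{\sqrt n}+C_\eta\,L\,\hat{\mathscr{R}}_n(\eG).
\]
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:kernel} to the finite subsets of $\{(g(z_i))_{i\le n}:g\in\eG\}$.
\end{proof}

\begin{remark}
For the Gaussian kernel of bandwidth $\sigma$, the bound in \cite[Proposition 3]{CR} has $\varrho/\sigma$ in place of $L$. That is the largest Lipschitz constant in the ball, and it diverges as $\sigma\to0$, whereas the bound above does not involve $\sigma$. For the Laplace kernel $K(x,y)=e^{-\norm{x-y}_2}$, we have $\norm{K_x-K_y}_K^2=2-2e^{-\norm{x-y}_2}$. The feature map is then not Lipschitz, and the argument of \cite{Mau14,CR} does not apply. Every finite combination $\sum_jc_jK_{x_j}$ is nevertheless Lipschitz, so Proposition~\ref{prop:learn} covers the functions that kernel methods return.
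\end{remark}

The second example shows that, for maps into the plane, uniform convergence in Kantorovich distance costs no more than uniform convergence of the means plus the AKT rate. For a single map, upper bounds of this type under moment assumptions are known \cite{Yuk,BoL}.

\begin{proposition}\label{prop:match}
Let $\mu$ be a probability measure on $\mathsf{Z}$, and let $\eG$ be a countable class of integrable maps from $\mathsf{Z}$ to $\R^2$. For $p>2$, put
\[
\sigma_p:=\sup_{g\in\eG}\big(\mu\norm{g-\mu g}_2^p\big)^{1/p},
\qquad\mathsf{m}_n:=\E\sup_{g\in\eG}\norm{\mu_ng-\mu g}_2.
\]
Then, with $g_\#$ denoting the pushforward,
\[
\mathsf{m}_n\le\E\sup_{g\in\eG}\mathsf{W}_1(g_\#\mu_n,g_\#\mu)\le C_p\bigg(\mathsf{m}_n+\sigma_p\sqrt{\frac{\log(en)}n}\bigg).
\]
\end{proposition}

\begin{proof}
The lower bound holds because $\eL$ contains the linear functionals of norm one. For the upper bound, we may assume that $\eG$ is finite, that $\mu g=0$ for all $g$, and that $\sigma_p=1$. Let $z_1,\ldots,z_n$ be the sample, and put $T:=\{(g(z_i))_{i\le n}:g\in\eG\}$. The standard symmetrization inequalities \cite[Section 6.1]{LT} give
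\begin{equation}\label{eq:sym}
\E\sup_g\mathsf{W}_1(g_\#\mu_n,g_\#\mu)\le\frac2n\,\E\,\ber{\eL(T)},\qquad\E\,\ber{T}\le4n\,\mathsf{m}_n,
\end{equation}
where for the second one we treat the two coordinates of $g$ separately.

To pass from empirical to true moments, we truncate. Put $\theta:=\sqrt{n\log(en)}$ and define $\lambda$ by $\lambda^{p-1}=n/\theta$. Let $P$ be the nearest point projection onto the centered disc of radius $\lambda$, and let $h(x):=\min\{\norm{x}_2^p,\lambda^{p-1}\norm{x}_2\}$. Then
\[
\norm{Px}_2^p\le h(x),\qquad\norm{x-Px}_2\le\frac\theta n\,h(x),\qquad\norm{h}_\Lip\le\frac{pn}\theta.
\]
Let $H:=\sup_{t\in T}n^{-1}\sum_ih(t_i)$. Applying \eqref{eq:contraction} to each coordinate of $P$ gives $\ber{P(T)}\le2\sqrt2\,\ber{T}$. By Theorem~\ref{thm:plane},
\[
\ber{\eL(T)}\le\theta H+\ber{\eL(P(T))}\le\theta H+C\ber{T}+C_p\theta H^{1/p}\le C\ber{T}+C_p\theta(1+H).
\]
Since $\mu(h\circ g)\le1$ for all $g$, symmetrization and \eqref{eq:contraction} give $\E H\le1+2\sqrt2\,p\,\E\,\ber{T}/\theta$. Hence $\E\,\ber{\eL(T)}\le C_p(\E\,\ber{T}+\theta)$, and \eqref{eq:sym} completes the proof.
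\end{proof}

\begin{remark}
Let $\mathsf{Z}=\R^d$ with $d\ge2$, and let $\eG$ be a countable dense set of $2\times d$ matrices with orthonormal rows. The supremum in Proposition~\ref{prop:match} is then the two-dimensional projection robust distance $\mathsf{W}_{1,2}(\mu_n,\mu)$, and $\mathsf{m}_n$ is the expected Euclidean error of the sample mean. For $n\ge2$ and every $\mu$ supported in the unit ball, we get
\[
\E\mathsf{W}_{1,2}(\mu_n,\mu)\lesssim\sqrt{(\log n)/n}.
\]
This is optimal by Theorem~\ref{thm:AKT}, and it improves the dimension-free rate $(\log n)/\sqrt n$ of Boedihardjo \cite[Section 2]{Boe}. For the uniform measure on $[-1,1]^d$, we have $\sigma_4\lesssim1$ and $\mathsf{m}_n\asymp\sqrt{d/n}$. Together with Theorem~\ref{thm:AKT} for a coordinate plane, this gives
\[
\E\mathsf{W}_{1,2}(\mu_n,\mu)\asymp\sqrt{(d+\log n)/n}\qquad\text{for all }d,n\ge2.
\]
For comparison, the bound of Niles-Weed and Rigollet \cite[Proposition 8]{NWR} for this measure is of order $(\log n+\sqrt{d\log n})/\sqrt n$.
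\end{remark}

\appendix
\section{Auxiliary results and proofs}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:split}}

The function $\Phi_W$ is continuous on the simplex of probability measures on $Q$. Its graph is thus a compact subset of a finite-dimensional space, and so is the convex hull of the graph. Consequently, among the representations of $\nu$ as a finite mixture, there is one that maximizes $\sum_\alpha p_\alpha\Phi_W(\nu_\alpha)$. Comparison with the trivial representation gives the first assertion.

Let $\pi$ be one of its components, and put $\Sigma:=\Cov(\pi)$. Fix $y\in\R^n$ and let $h(x):=\ip{y,x-\bar\pi}$. For small $u>0$, the measures $\pi_\pm:=(1\pm uh)\pi$ are probability measures with average $\pi$ and means $\bar\pi\pm u\Sigma y$. Furthermore,
\begin{align*}
\frac{D(\pi_+)+D(\pi_-)}2-D(\pi)&=\frac12\int\big[(1+uh)\log(1+uh)+(1-uh)\log(1-uh)\big]\,d\pi\\
&=\frac{u^2}2\ip{y,\Sigma y}+O(u^4).
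\end{align*}
By maximality, replacing $\pi$ with the pair $\pi_\pm$ cannot increase the objective, so
\[
0\ge\frac{\Phi_W(\pi_+)+\Phi_W(\pi_-)}2-\Phi_W(\pi)=\frac{u^2}2\ip{y,(\Sigma W\Sigma-\Sigma)y}+O(u^4).
\]
Hence $\Sigma W\Sigma\preceq\Sigma$. Multiplying by $W^{1/2}$ on both sides, we see that $B:=W^{1/2}\Sigma W^{1/2}$ satisfies $B^2\preceq B$. Thus $\norm{W^{1/2}\Sigma^{1/2}}_\op^2=\norm{B}_\op\le1$.\qed

\subsection{Proof of Lemma~\ref{lem:field}}

The field constructed below is bounded and compactly supported, so by mollification it suffices to check the identity for smooth $f$. We have
\[
\frac{d}{du}f_u(x)=\frac1{\pi u^3}\int_{\norm{z}_2\le u}\ip{\nabla f(x+z),z}\,dz.
\]
Integrating over $u\in[\delta,\rho]$ gives $f_\rho(x)-f_\delta(x)=\int\ip{\nabla f(x+z),\zeta(z)}\,dz$, where
\[
\zeta(z):=\frac z{2\pi}\bigg(\frac1{\max\{\norm{z}_2,\delta\}^2}-\frac1{\rho^2}\bigg)\mathbf{1}\{\norm{z}_2\le\rho\}.
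\]
The same formula, with the same $\rho$, holds for discs centered at $0$. Next, moving the center along the segment from $0$ to $x$ gives $f_\rho(x)-f_\rho(0)=\int\ip{\nabla f(y),\chi(y)}\,dy$, where
\[
\chi(y):=\frac x{\pi\rho^2}\int_0^1\mathbf{1}\{\norm{y-ux}_2\le\rho\}\,du.
\]
Therefore $\psi_x:=\zeta+\chi-\zeta(\cdot-x)$ represents $f_\delta(x)-f_\delta(0)$. All three terms vanish outside the centered disc of radius $2\rho$. The bounds $\norm{\zeta(z)}_2\le1/\max\{\norm{z}_2,\delta\}$ and $\norm{\chi(y)}_2\le1/\rho$ give $\int\norm{\zeta}_2^2\lesssim\log(e\rho/\delta)$ and $\int\norm{\chi}_2^2\lesssim1$.\qed

\end{document}
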